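\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathsf M}

\title{A Short Proof of the Second-Order Maximum-Load Bounds for\\ Binary Linear Hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hash a set \(S\subseteq\F_2^u\) of \(n=2^\ell\ge4\) keys by a uniformly random
linear map \(h:\F_2^u\to\F_2^\ell\), and let \(\M(S,h)\) be the number of keys
in the fullest bin. Refining the work of Jaber, Kumar and Zuckerman, Bshouty
(2026) proved that
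\[
 \Pr\left[\M(S,h)\ge R\frac{\log n}{\log\log n}\right]
 \le C\,\frac{(\log\log n)^2}{R^2(\log n)^{2-2/R}}
\]
when \(n\) is large and \(R>1\) is not too close to \(1\). We give a short
self-contained proof, valid for every \(R>0\), with \(C=2e^2\). It splits the
key set on one coordinate, averages over one column of the matrix, and applies
Jensen's inequality inductively. The chain of random kernels, the quadratic
tail lemma and the reduction to surjective maps are not needed. The same
induction gives Bshouty's expectation bound
\[
 \E[\M(S,h)]\le
 \left(1+(1+o(1))\frac{\log\log\log n}{\log\log n}\right)
 \frac{\log n}{\log\log n}
\]
directly, without integrating a tail.
\end{abstract}

\tableofcontents

\section{Introduction}

The slowest lookup in a chained hash table is governed by its fullest bin. This
note concerns the size of that bin when the hash function is a random binary
matrix.

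Let \(u,\ell\ge1\) and \(n:=2^\ell\). A uniformly random linear map
\(h:\F_2^u\to\F_2^\ell\) has the form
\[
 h(x)=x_1c_1+\dots+x_uc_u,
\]
where the {\it columns} \(c_1,\dots,c_u\) are independent and uniform in
\(\F_2^\ell\). Fix a set \(S\subseteq\F_2^u\) of \(m\ge1\) {\it keys}. The
average load and the maximum load of the \(n\) {\it bins} are
\[
 \lambda:=\frac mn,
 \qquad
 \M(S,h):=\max_{y\in\F_2^\ell}|S\cap h^{-1}(y)|.
\]
The main case is \(m=n\). We write \(\log\) for the binary logarithm and
\(\ln\) for the natural one.

\subsection{Earlier bounds on the maximum load}

Take \(m=n\). Alon, Dietzfelbinger, Miltersen, Petrank and Tardos~\cite{ADMPT}
bounded \(\E[\M(S,h)]\) by \(O(\log n\log\log n)\), and Babka~\cite{Babka}
tightened their analysis to \(O(\log n)\). Jaber, Kumar and
Zuckerman~\cite{JKZ} obtained \(16\log n/\log\log n\), which is the order
achieved by a fully random function. They follow an exponential potential while
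the kernel of \(h\) grows one dimension at a time, and they control the
resulting process by a quadratic tail lemma.

Bshouty~\cite{Bshouty} strengthened that lemma and adapted the base of the
potential to the target load. His main theorem \cite[Theorem~11]{Bshouty}
provides absolute constants \(C,D,\ell_0\) for which
\begin{equation}\label{eq:bshouty}
 \Pr\left[\M(S,h)\ge R\frac{\ell}{\log\ell}\right]
 \le C\frac{(\ln\ell)^2}{R^2\ell^{2-2/R}}
\end{equation}
whenever \(\ell\ge\ell_0\), \(R>1\) and \(R\ell^{1-1/R}\ge D\ln\ell\). By
integration he derived an upper bound on \(\E[\M(S,h)]\) whose first two terms
agree with those for a fully random function \cite[Corollary~12]{Bshouty}. His
paper also has independent results on a single prescribed bucket, which we do
not treat.

Kumar and Mon have obtained the optimal order of the expected maximum load over
every fixed finite field. We know their work only through the accounts
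in~\cite{Lund,SSV}, which do not attribute \eqref{eq:bshouty} to it. Bshouty's
is the only earlier proof of \eqref{eq:bshouty} that we know.

\subsection{Our proof and its sources}

We prove \eqref{eq:bshouty} for all \(\ell\ge2\) and all \(R>0\), with
\(C=2(e/\ln2)^2\). For a base \(b>1\), let \(\Phi(S)\) be the average of
\(b^{|S\cap h^{-1}(y)|}\) over the bins \(y\), and put \(\mu:=\lambda(b-1)\).
The proof rests on one inequality:
\[
 \E\bigl[\max\{\ln\Phi(S),\tau\}\bigr]\le\sqrt{\tau^2+\mu^2}
 \qquad\text{for every }\tau\ge0.
\]
We prove it by induction on the key set. Taking \(\tau>0\) and applying
Markov's inequality gives the tail bound. Taking \(\tau=0\) gives the
expectation bound.

Several ingredients are borrowed. The potential \(\Phi\) is that
of~\cite{JKZ}. So is the insight that a deterministic lower bound on the
potential is what allows a quadratic tail. Averaging over a random shift to
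factor such a potential is used in~\cite{JKZ}, and earlier in list
decoding~\cite{GHSZ,LW}. The base in our tail bound is Bshouty's. Separating
the keys that use one table entry, and viewing that entry as a random shift, is
familiar from the analysis of tabulation hashing by P\u{a}tra\c{s}cu and
Thorup~\cite{PT}. Bounding an expected maximum through the logarithm of a sum
of exponentials is standard. Our contribution is to run the induction on the
expected logarithm over subsets of keys, with an additive correction to
\(\Phi\) that makes Jensen's inequality yield the quadratic tail.

\subsection{The case of \(m\) keys and \(n\) bins}

The induction passes through key sets of other sizes, so it covers general
\(m\) at no extra cost. For all \(m\ge1\) and \(T>0\) we obtain
\[
 \Pr[\M(S,h)\ge T]\le2e^2\left(\frac{\lambda n^{1/T}}{T}\right)^2.
\]
We also obtain \(\E[\M(S,h)]<t\), where \(t>e\lambda\) solves
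\(t\ln(t/(e\lambda))=\ln n\). The corresponding statement in
\cite[Appendix~C]{Bshouty} is \(\E[\M(S,h)]\le(1+o(1))t\), under the assumption
\(t/\lambda\to\infty\).

\subsection{Organization}

Section~\ref{sec:proof} proves the inequality above, deduces the tail and
expectation bounds, and compares the argument with the earlier one.
Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:general} expresses
the bounds for general \(m\) in terms of \(t\).

\section{The maximum-load bounds}\label{sec:proof}

We first see how the potential behaves when a set of keys is cut in two. We
then bound its logarithm by induction, and finally choose the base.

\subsection{Splitting the key set}

Fix \(b>1\) and put \(\varepsilon:=(b-1)/n\). For \(A\subseteq\F_2^u\), define
the random variable
\[
 \Phi(A):=\frac1n\sum_{y\in\F_2^\ell}b^{|A\cap h^{-1}(y)|}.
\]
Keeping only the fullest bin gives
\begin{equation}\label{eq:heavy}
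 \ln\Phi(S)\ge\M(S,h)\ln b-\ln n.
\end{equation}
Since \(b^j\ge1+(b-1)j\) for integers \(j\ge0\), with equality for \(j=0,1\),
we also have
\begin{equation}\label{eq:floor}
 \Phi(A)\ge1+\varepsilon|A|,
 \qquad\text{with equality if }|A|=1.
\end{equation}
Write \(\E_i\) for expectation over the column \(c_i\), with the other columns
held fixed.

\begin{lemma}[Splitting on a coordinate]\label{lem:split}
Let \(A\subseteq\F_2^u\), let \(1\le i\le u\), and put
\(A_j:=\{x\in A:x_i=j\}\) for \(j=0,1\). Then \(\Phi(A_0)\) and \(\Phi(A_1)\)
do not depend on \(c_i\), and
\[
 \E_i[\Phi(A)]=\Phi(A_0)\Phi(A_1).
\]
\end{lemma}

\begin{proof}
Fix the other columns, and let \(f_j(y)\) be the number of keys of \(A_j\) in
bin \(y\) when \(c_i=0\). For general \(c_i\), bin \(y\) receives \(f_0(y)\)
keys of \(A_0\) and \(f_1(y-c_i)\) keys of \(A_1\). A shift only permutes the
bins, which proves the first claim. If \(y\) and \(c_i\) are independent and
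uniform, then so are \(y\) and \(y-c_i\). Hence
\[
 \E_i[\Phi(A)]
 =\E_{y,c_i}\bigl[b^{f_0(y)}\,b^{f_1(y-c_i)}\bigr]
 =\Phi(A_0)\Phi(A_1).\qedhere
\]
\end{proof}

\subsection{The logarithm of the potential}

By Lemma~\ref{lem:split} and Jensen's inequality, \(\E[\ln\Phi(A)]\) is
subadditive under splitting. Splitting down to single keys therefore gives
\(\E[\ln\Phi(S)]\le\varepsilon m\), which is already enough for the expectation
bound. For the tail we want an estimate that is quadratic in \(\varepsilon\).
We get one from the same induction, after raising the lower bound
\(1+\varepsilon|A|\) in \eqref{eq:floor} to a nearly exponential function of
\(|A|\).

\begin{proposition}[Logarithmic potential bound]\label{prop:log}
Let \(\mu:=\varepsilon m=\lambda(b-1)\). For every \(\tau\ge0\),
\[
 \E\bigl[\max\{\ln\Phi(S),\tau\}\bigr]\le\sqrt{\tau^2+\mu^2}.
\]
\end{proposition}

\begin{proof}
Put \(\alpha:=\tau/m\), and define \(\delta>0\) by
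\((\alpha+\delta)^2=\alpha^2+\varepsilon^2\). Let
\[
 Q(s):=e^{\alpha s}+\delta s.
\]
For \(r,s\ge0\), the inequality \(e^x\ge1+x\) gives
\begin{align}
 Q(s)&\ge1+(\alpha+\delta)s\ge1+\varepsilon s,\label{eq:Q1}\\
 Q(r)Q(s)-Q(r+s)
 &=\delta r(e^{\alpha s}-1)+\delta s(e^{\alpha r}-1)+\delta^2rs
 \ge(2\alpha\delta+\delta^2)rs=\varepsilon^2rs.\label{eq:Q2}
\end{align}
Define
\[
 Z(A):=\Phi(A)-1-\varepsilon|A|,
 \qquad
 \Psi(A):=Z(A)+Q(|A|).
\]
By \eqref{eq:floor}, \(Z(A)\ge0\). We show by induction on \(|A|\) that every
nonempty \(A\subseteq S\) satisfies
\begin{equation}\label{eq:induction}
 \E[\ln\Psi(A)]\le(\alpha+\delta)|A|.
\end{equation}

If \(|A|=1\), then \(Z(A)=0\) and
\(\Psi(A)=e^\alpha+\delta\le e^{\alpha+\delta}\).

If \(|A|\ge2\), split \(A\) on a coordinate \(i\) in which two of its keys
differ. The parts \(A_0,A_1\) have sizes \(r,s\ge1\). Write \(Z_j:=Z(A_j)\).
By Lemma~\ref{lem:split}, and then by \eqref{eq:Q1} and \eqref{eq:Q2},
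\begin{align*}
 \E_i[\Psi(A)]
 &=(Z_0+1+\varepsilon r)(Z_1+1+\varepsilon s)-1-\varepsilon(r+s)+Q(r+s)\\
 &=Z_0Z_1+(1+\varepsilon s)Z_0+(1+\varepsilon r)Z_1+\varepsilon^2rs+Q(r+s)\\
 &\le Z_0Z_1+Q(s)Z_0+Q(r)Z_1+Q(r)Q(s)\\
 &=\Psi(A_0)\Psi(A_1).
\end{align*}
Jensen's inequality gives \(\E_i[\ln\Psi(A)]\le\ln\Psi(A_0)+\ln\Psi(A_1)\).
Averaging over the other columns and using the induction hypothesis for \(A_0\)
and \(A_1\) proves \eqref{eq:induction}.

Finally, \(\Psi(S)\ge\Phi(S)\) by \eqref{eq:Q1}, and
\(\Psi(S)\ge Q(m)\ge e^\tau\). Since
\((\alpha+\delta)m=\sqrt{\tau^2+\mu^2}\), the proposition follows from
\eqref{eq:induction} with \(A=S\).
\end{proof}

\subsection{The tail bound}

\begin{theorem}[Maximum-load tail]\label{thm:main}
Let \(S\subseteq\F_2^u\) be nonempty, let \(h:\F_2^u\to\F_2^\ell\) be a
uniformly random linear map, and put \(n=2^\ell\) and \(\lambda=|S|/n\). For
every real \(T>0\),
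\[
 \Pr[\M(S,h)\ge T]\le2e^2\left(\frac{\lambda n^{1/T}}{T}\right)^2.
\]
In particular, if \(|S|=n\) and \(\ell\ge2\), then for every real \(R>0\),
\[
 \Pr\left[\M(S,h)\ge R\frac{\ell}{\log\ell}\right]
 \le2e^2\,\frac{(\log\ell)^2}{R^2\ell^{2-2/R}}.
\]
\end{theorem}

\begin{proof}
Take \(b:=en^{1/T}\) and \(\tau:=T/2\). By Proposition~\ref{prop:log}, the
nonnegative random variable \(X:=\max\{\ln\Phi(S),\tau\}-\tau\) satisfies
\[
 \E[X]\le\sqrt{\tau^2+\mu^2}-\tau\le\frac{\mu^2}{2\tau}=\frac{\mu^2}{T}.
\]
If \(\M(S,h)\ge T\), then \(\ln\Phi(S)\ge T\) by \eqref{eq:heavy}, so
\(X\ge T/2\). By Markov's inequality this has probability at most
\(2\mu^2/T^2\). The first bound follows because \(\mu\le e\lambda n^{1/T}\).
For the second, take \(\lambda=1\) and \(T=R\ell/\log\ell\), so that
\(n^{1/T}=\ell^{1/R}\).
\end{proof}

This proves \eqref{eq:bshouty}.

\subsection{The expectation bound}

Proposition~\ref{prop:log} with \(\tau=0\), combined with \eqref{eq:heavy},
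gives
\begin{equation}\label{eq:mean}
 \E[\M(S,h)]\le\frac{\ln n+\lambda(b-1)}{\ln b}
 \qquad\text{for every }b>1.
\end{equation}

\begin{corollary}[Second-order bound on the expectation]\label{cor:mean}
If \(|S|=n=2^\ell\) and \(\ell\ge2\), then
\[
 \E[\M(S,h)]
 \le\left(1+\frac{\log\log\ell+\log e}{\log\ell-\log\log\ell}\right)
 \frac{\ell}{\log\ell}.
\]
As \(n\to\infty\), the right-hand side equals
\[
 \left(1+(1+o(1))\frac{\log\log\log n}{\log\log n}\right)
 \frac{\log n}{\log\log n}.
\]
\end{corollary}

\begin{proof}
Take \(\lambda=1\) and \(b:=\ell/\log\ell>1\) in \eqref{eq:mean}. Then
\[
 \E[\M(S,h)]\le\frac{\ell+b\log e}{\log b}
 =\frac{\log\ell+\log e}{\log\ell-\log\log\ell}\cdot\frac{\ell}{\log\ell}.
\]
The asymptotic form follows from \(\ell=\log n\).
\end{proof}

\subsection{Comparison of the two proofs}

Both proofs use the potential \(\Phi\), the observation \eqref{eq:heavy}, and
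the base \(en^{1/T}\). The other steps of~\cite{Bshouty} are replaced or
dropped, as follows.

\begin{enumerate}
\item {\it The kernel chain.} Lemma~6 of~\cite{Bshouty} follows the potential
through a random sequence of quotient spaces, and proves an expectation bound
and a growth bound at each step. Here the bins never change, and the splits are
determined by \(S\). The expectation bound becomes the identity of
Lemma~\ref{lem:split}, and Bernoulli's inequality \eqref{eq:floor} is the only
growth estimate.

\item {\it The quadratic tail lemma.} Lemma~7 of~\cite{Bshouty}, a
strengthening of \cite[Theorem~8]{JKZ}, is the technical core of the earlier
proof. It is an induction on tail probabilities with repeatedly squared
thresholds, and its inductive step needs a further lemma, proved by cases,
about the function \(\min\{1,48x^2\}\). We neither use nor reprove it. Our
inductive step expands one product and uses the concavity of the logarithm. A
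probability is estimated only once, at the end.

\item {\it Surjectivity.} The kernel chain samples a surjective map, so
\cite[Section~3.3]{Bshouty} enlarges the domain and bounds the probability of
rank deficiency. We work with independent columns throughout, and the rank of
\(h\) plays no role.

\item {\it Integration.} In \cite[Section~3.4]{Bshouty} the expectation bound
comes from locating the admissible range of \(R\) and integrating over it. Here
it is a substitution in \eqref{eq:mean}.
\end{enumerate}

The shorter argument also has a smaller constant. The proof in~\cite{Bshouty}
gives \(96e^2\) where Theorem~\ref{thm:main} has \(2e^2\).

\begin{remark}[Other groups of bins]
The distribution of \(h\) enters only through Lemma~\ref{lem:split}, whose
proof uses only the group structure of the bins. Hence the first bound of
Theorem~\ref{thm:main} and the bound \eqref{eq:mean} also hold for
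\(h(x)=\sum_ix_ic_i\) on keys \(x\in\{0,1\}^u\), when the \(c_i\) are
independent and uniform in any abelian group of order \(n\).
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Any set of two or more binary keys splits into two parts that one column of the
matrix shifts uniformly against each other. This makes the expected logarithm
of the exponential potential subadditive, and it remains so after the
correction in Proposition~\ref{prop:log}. Bshouty's tail bound and his
second-order expectation bound then follow by choosing \(b\) and \(\tau\). We
have not improved the order of the tail bound, and we make no claim that it is
optimal.

\appendix

\section{Bounds for \(m\) keys and \(n\) bins}\label{app:general}

For general \(m\), the maximum load is compared in \cite[Appendix~C]{Bshouty}
with the unique \(t>e\lambda\) satisfying
\[
 t\ln\left(\frac{t}{e\lambda}\right)=\ln n.
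\]
Both comparisons made there follow by substitution, with no condition on
\(t/\lambda\).

\begin{corollary}[Bounds at the scale \(t\)]
Let \(S\subseteq\F_2^u\) have size \(m\ge1\), and let \(n=2^\ell\ge2\). Then
\(\E[\M(S,h)]<t\), and for every \(R>0\),
\[
 \Pr[\M(S,h)\ge Rt]
 \le\frac{2e^2}{R^2}\left(\frac{\lambda}{t}\right)^{2-2/R}.
\]
\end{corollary}

\begin{proof}
Take \(b:=t/\lambda>e\) in \eqref{eq:mean}. The definition of \(t\) says that
\(\ln n+t=t\ln b\), so
\[
 \E[\M(S,h)]\le\frac{\ln n+t-\lambda}{\ln b}=t-\frac{\lambda}{\ln b}<t.
\]
For the tail, take \(T:=Rt\) in Theorem~\ref{thm:main} and use
\(n^{1/T}=(t/(e\lambda))^{1/R}\le(t/\lambda)^{1/R}\).
\end{proof}

\end{document}
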